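# The Continuous Relaxation of *k*-Splittable Delay Constrained Routing: A Convex Potential and a Matching NP-Hardness Bound

Claude

*Autonomous unpublished manuscript*

The branch-and-price method of Truffot, Duhamel and Mahey for minimum-delay routing on at most $H$ paths takes its bounds from a continuous relaxation. Their approximation theorem for this relaxation relies on the convexity of an exponential potential, which is not convex. We construct a convex potential to replace it. At a branching node where each path index shares its set of forbidden arcs with at least $r-1$ others, it yields a feasible point of the relaxation and a lower bound whose ratio is at most $\frac12(1+\sqrt{H/r})/(1-\epsilon)$. The running time is polynomial in the input size, $H$ and $\log(1/\epsilon)$. At the root $r=H$, so the relaxation is solved to any accuracy. For fixed $H$ and $r\le H/2$, and arbitrary forbidden sets, every factor below $\frac12(1+\sqrt{H/r})$ is NP-hard to achieve.

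**Keywords:** end-to-end delay; *k*-splittable flow; potential function; branch-and-price; hardness of approximation

## 1. INTRODUCTION

The *k*-splittable delay constrained routing problem (*k*-DCRP) asks for a routing of one demand on at most $H=k$ paths that minimizes the largest end-to-end delay. It combines the path limit of Baier et al. [2] with the queueing delays of Fratta et al. [10]. Truffot, Duhamel and Mahey [16] proposed a branch-and-price method for it. They relax the path variables and smooth the maximum delay by an exponential potential $\phi$, in the manner of Shahrokhi and Matula [15]. Their Theorem 1, adapted from Bienstock and Raskina [6], states that a flow deviation algorithm stops at a point $x$ with

$$(1-\epsilon)\,\phi(x,\mu)\le\phi^*(\mu),\tag{1}$$

where $\phi^*(\mu)$ is the optimal value and $\mu>0$ is the smoothing parameter.

That theorem is stated for the root relaxation, and the same procedure is then used throughout the branching tree. Its stopping threshold decreases polynomially with $\epsilon$ and with the largest capacity, and no polynomial running time is given. Moreover, its proof needs $\phi$ to be convex, and this fails already for $H=2$.

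Related delay problems are known to be NP-hard [4, 5, 8]. Convex relaxations of delay constraints were given by Ben-Ameur and Ouorou [5] and by Hijazi et al. [12]. The closest recent work is that of Ben-Ameur et al. [4], who compute the convex envelope of a single arc's delay term and derive an approximation algorithm for a concurrent flow problem. For the relaxation considered here, the basic arc-by-arc envelope and the classical total delay bound can each be off by a factor approaching $H$ (Section 3.4). We know of no earlier proved guarantee better than $H$ that holds at all branching nodes.

We determine the best polynomial-time guarantee, assuming P ≠ NP. Group together the path indices that have the same forbidden arcs, let $r$ be the size of the smallest group, and put

$$\rho=\frac{1+\sqrt{H/r}}{2}.$$

Theorem 1 below gives $(1-\epsilon)\phi(x,\mu)\le\rho\,\phi^*(\mu)$ at every node, in time polynomial in the input size, $H$ and $\log(1/\epsilon)$. At the root $\rho=1$, so it proves (1) for a polynomial-time algorithm, including the unsmoothed case $\mu=0$. Theorem 2 shows that $\rho$ is optimal for every $H$ and every possible $r<H$, when arbitrary forbidden sets are allowed. Both theorems concern the relaxation; we do not bound its gap to the integer optimum.

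Section 2 states the model. Section 3 presents the convex potential and the algorithm, and Section 4 the hardness result. The longer proofs are in the appendices.

## 2. MATHEMATICAL FORMULATION

Let $G=(V,A)$ be a digraph with $m$ arcs and capacities $u_a>0$, the largest being $U$. A demand $d>0$ is sent from $s$ to $t$, and $\lambda>0$ is the mean packet size. All data are rational.

A branching decision in [16] forbids some arcs to one path index. We therefore describe a node of the tree by a family $F=(F_1,\dots,F_H)$ of arc sets, all empty at the root. Let $P(F)$ be the polytope of nonnegative variables $x_a^h,y_a^h,d_h$ satisfying:

- (a) $x^h$ is an $(s,t)$-flow of value $d_h$, and $\sum_h d_h=d$;
- (b) $y^h$ is an $(s,t)$-flow of value 1, of which at most one unit enters any vertex;
- (c) $x_a^h\le u_ay_a^h$ and $x_a:=\sum_h x_a^h\le u_a$;
- (d) $y_a^h=0$ for $a\in F_h$.

Let $S=\{x\ge0: x_a<u_a\ \forall a\}$, and let $X(F)$ be the set of $x\in S$ that extend to a point of $P(F)$. We call $u_a-x_a$ the *slack* of $a$. The relaxed delay of index $h$ is

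$$\theta^h(x)=\sum_{a\in A}\frac{\lambda x_a^h}{u_a(u_a-x_a)}.$$

For $b\in\mathbb R^H$, put $f_\mu(b)=\mu\ln\sum_h e^{b_h/\mu}$ if $\mu>0$, and $f_0(b)=\max_h b_h$. The function $f_\mu$ is convex, symmetric and nondecreasing, and $f_0\le f_\mu\le f_0+\mu\ln H$. The relaxation is

$$\phi^*(\mu)=\inf_{x\in X(F)}\phi(x,\mu),\qquad \phi(x,\mu)=f_\mu\big(\theta^1(x),\dots,\theta^H(x)\big),\tag{2}$$

with $\phi^*(\mu)=+\infty$ if $X(F)$ is empty.

At the root, (2) is problem (CR) of [16] for $\mu=0$ and problem (CR2) for $\mu>0$. The true delay of path $h$ is $\sum_a\lambda y_a^h/(u_a-x_a)$. By (c), $\phi^*(0)$ is thus a lower bound for *k*-DCRP at the node $F$.

**Property 1.** *The functions $\theta^h$ and $\phi(\cdot,\mu)$ need not be convex on $S$, or on $X(F)$ at the root.*

*Proof.* Take $H=2$ and one arc, with $u_a=\lambda=1$. At $(0.4,0.4)$ and $(0.7,0)$, $\theta^1$ equals $2$ and $7/3$. At the midpoint it equals $11/5>13/6$. Since $\theta^1\ge\theta^2$ at all three points, $\phi$ also violates convexity when $\mu\le1/30$.

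Now add a parallel arc of very large capacity that carries the rest of a unit demand. The three points become feasible, and their values change arbitrarily little. ∎

This contradicts Propositions 1 and 2 of [16]. The argument given there tests the Hessian at $x$ only in the direction $x$.

The *group* $\Gamma(h)$ of an index $h$ is the set of indices $j$ with $F_j=F_h$. Let $r$ be the smallest group size, so that either $r=H$ or $r\le H/2$. Set

$$\kappa=\sqrt{r/H},\qquad \rho=\frac{1+\kappa}{2\kappa}.$$

For $x\in S$, define $\bar x$ by $\bar x^h=|\Gamma(h)|^{-1}\sum_{j\in\Gamma(h)}x^j$. Averaging $y^h$ and $d_h$ in the same way shows that $\bar x\in X(F)$ whenever $x\in X(F)$. The aggregate flows do not change, so $\theta^h(\bar x)$ is the mean of $\theta^j(x)$ over $\Gamma(h)$.

## 3. A CONVEX POTENTIAL TO SOLVE THE RELAXATION

### 3.1. The Delay Matrix

Although the delays are not convex, they are the row sums of a matrix whose quadratic forms are convex. Write $\mathbf x_a=(x_a^1,\dots,x_a^H)^T$ and define

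$$M(x)=\sum_{a\in A}\frac{\lambda}{u_a^2}\left(\operatorname{diag}(\mathbf x_a)+\frac{\mathbf x_a\mathbf x_a^T}{u_a-x_a}\right).$$

**Proposition 1.** *For $x\in S$ and $z\in\mathbb R^H$:*

1. *$M(x)$ is positive semidefinite, and its $h$-th row sum is $\theta^h(x)$;*
2. *$z^TM(x)z\le\sum_h z_h^2\,\theta^h(x)$;*
3. *the function $x\mapsto z^TM(x)z$ is convex on $S$.*

Appendix A contains the proof.

### 3.2. The Potential

Let $\mathbf 1_\Gamma$ be the indicator vector of $\Gamma$, and $\mathbf 1$ the all-ones vector. For an index $h$ with group $\Gamma$, set

$$\omega^h(x)=\frac{(\mathbf 1_\Gamma+\kappa\mathbf 1)^TM(x)\,(\mathbf 1_\Gamma+\kappa\mathbf 1)}{2(1+\kappa)\,|\Gamma|}.$$

The new potential is

$$\psi(x,\mu)=f_\mu\big(\omega^1(x),\dots,\omega^H(x)\big).$$

**Proposition 2.** *For every $\mu\ge0$, the function $\psi(\cdot,\mu)$ is convex on $S$, and*

$$\frac1\rho\,\phi(\bar x,\mu)\le\psi(x,\mu)\le\phi(x,\mu)\qquad\forall x\in S.\tag{3}$$

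The proof, in Appendix B, uses a polarization step related to Buzano's inequality [7].

At the root $\kappa=\rho=1$, and every $\omega^h$ equals the mean of the $H$ delays. Hence (3) gives

$$\phi^*(\mu)=\mu\ln H+\frac1H\inf_{x\in X(F)}\sum_{a\in A}\frac{\lambda x_a}{u_a(u_a-x_a)}.$$

One convex problem therefore solves the root relaxation for all $\mu$ at once.

### 3.3. Computing the Bound

**Algorithm 1** (Bound at node $F$)

1. Maximize $\sigma$ over $P(F)$ subject to $x_a\le u_a-\sigma$ for all $a$. If this linear program is infeasible or has value 0, report that $X(F)$ is empty and stop.
2. Set $\Lambda=m\lambda/\sigma+\mu H$, $\ \sigma'=(1/\sigma+H^2\Lambda/\lambda)^{-1}$ and $\ell=\lambda d/(HU)^2$.
3. Let $Q$ be the part of $P(F)$ where all slacks are at least $\sigma'$. By the ellipsoid method, find a point $x$ minimizing $\psi(\cdot,\mu)$ over $Q$ within $\epsilon\ell/2$.
4. Return $\bar x$ and a rational $L$ with $\psi(x,\mu)-\epsilon\ell\le L\le\psi(x,\mu)-\epsilon\ell/2$.

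**Theorem 1.** *Let $F$ be any node, and let $\mu\ge0$ and $0<\epsilon<1$ be rational. Algorithm 1 either correctly reports that $X(F)$ is empty, or returns $\bar x\in X(F)$ and $L$ with*

$$\frac{1-\epsilon}{\rho}\,\phi(\bar x,\mu)\le L\le\phi^*(\mu),\qquad\rho=\frac{1+\sqrt{H/r}}2.$$

*It runs in time polynomial in $H$, the encoding length of the data and of $\mu$, and $\log(1/\epsilon)$. At the root, $\rho=1$.*

Appendix C contains the proof.

Flow deviation can also be applied to $\psi$ when $\mu>0$. Its direction-finding step is a linear program over $P(F)$, as in [16]. By Proposition 2, the linearization bound at each iterate is then a valid lower bound on $\phi^*(\mu)$.

### 3.4. Comparison With Earlier Convexifications

Take $\mu=0$ and $\lambda=1$. The total delay is convex and gives the lower bound $\inf_x\frac1H\sum_h\theta^h(x)$. Consider $d=1/2$ and two parallel arcs. The first has capacity 1 and is reserved for index 1. The second has capacity tending to 0 and is reserved for the other indices. Then $\phi^*(0)$ tends to 1, while this bound is at most $1/H$.

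The diagonal entry $M_{hh}(x)$ is the sum of the convex envelopes of the arc terms of $\theta^h$ on $S$. This is the limiting case, without tightened variable bounds, of [4, Proposition 3.2]. At the root, on one arc of capacity 1, these envelopes give the bound $d/H+d^2/(H^2(1-d))$, whereas $\phi^*(0)=d/(H(1-d))$. The ratio tends to $H$ as $d\to1$.

The bound from $\psi$ is exact at the root and never loses more than $(1+\sqrt H)/2$.

## 4. HARDNESS RESULTS

**Theorem 2.** *Fix integers $H\ge2$ and $1\le r\le H/2$, a rational $\mu\ge0$, and a number $1\le\alpha<\frac12(1+\sqrt{H/r})$. Given a network, a family $F$ and a rational $\Theta>0$, it is NP-hard to distinguish $\phi^*(\mu)\le\Theta$ from $\phi^*(\mu)>\alpha\Theta$. This holds even if $G$ is acyclic, $\lambda=1$, and there are just two groups, of sizes $r$ and $H-r$.*

In particular, no polynomial-time algorithm achieves (1) for small $\epsilon$ at all nodes unless P = NP. The family $F$ is part of the input: we do not claim that a particular branching rule reaches the nodes constructed below.

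The reduction has two stages. The first uses two-prover games to obtain a hard nonlinear program, following Bellare and Rogaway [3]. The second encodes linear constraints by two flows, following Even, Itai and Shamir [9] and Itai [13]. The exact factor comes from the way the two flows share the slack of a nearly saturated cut.

### 4.1. A Packing Problem

A *packing system* consists of:

- a finite set $I$, partitioned into a family $\mathcal B$ of blocks;
- a family $\mathcal C$ of subsets of $I$, each of size at least 2;
- a set $T\subseteq I$ of $N$ elements, with at most one in each block.

Write $\xi(J)=\sum_{i\in J}\xi_i$ and define

$$K_\tau=\{\xi\in\mathbb R_+^I:\ \xi(B)=1\ \ \forall B\in\mathcal B,\quad \xi(C)\le1+\tau\ \ \forall C\in\mathcal C\}.$$

**Proposition 3.** *Fix rationals $0<p<1$ and $0<\beta<1/2$, and let $\tau=(\beta p/2)^2$. For packing systems with $N\ge1/\beta$ and $pN$ integral, it is NP-hard to distinguish between:*

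- *(Yes) $K_0$ contains a 0–1 vector with $\xi(T)=pN$;*
- *(No) every $\xi\in K_\tau$ satisfies $\sum_{i\in T}\sqrt{\xi_i}\ge(1-\beta)N\sqrt p$.*

Appendix D contains the proof.

### 4.2. The Network

Given such a system, create the following vertex-disjoint *narrow* arcs, each with a nominal capacity $c_a$.

- **Supply arcs.** There is an arc $a_B$ with $c_a=1$ for each block $B$, an arc $a_C$ with $c_a=|C|-1$ for each $C\in\mathcal C$, and an arc $a_0$ with $c_a=(1-p)N$. The demand $d$ is the sum of these numbers, so $d>N$.
- **Check arcs.** There is an arc $a_{C,i}$ with $c_a=1$ for each $C\in\mathcal C$ and $i\in C$.
- **Exit arcs.** There is an arc $a_i$ with $c_a=1$ for each $i\in T$, and an arc $a_\infty$ with $c_a=d-N$.

Let $n_0$ be the number of narrow arcs. Order them with the supply arcs first, then the check arcs sorted by $C$, then the exit arcs.

A *route* is one of the following sequences of narrow arcs.

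- The *red route* of $i\in B$ starts with $a_B$ and visits all arcs $a_{C,i}$ with $C\ni i$, in order. It ends with $a_i$ if $i\in T$, and with $a_\infty$ otherwise.
- The *blue routes* are $(a_C,a_{C,i},a_\infty)$ for $i\in C\in\mathcal C$, and $(a_0,a_i)$ for $i\in T$.

For any two consecutive arcs of a route, add a *wide* arc from the head of the first to the tail of the second, and give it the color of the route. Add uncolored wide arcs from $s$ to the tail of each supply arc, and from the head of each exit arc to $t$. Finally, add an uncolored *thin* arc from the head of each narrow arc to the tail of the next one in the order.

The graph is acyclic. It has an uncolored $(s,t)$-path $p_0$ through all the narrow arcs. The indices $h\le r$ are red and may not use blue arcs. The other indices are blue and may not use red arcs.

Set

$$\eta=\frac{\tau}{8n_0},\qquad \delta=\min\Big\{\frac{\eta}{2m},\ p(1-p),\ \frac1{1+\mu H}\Big\},\qquad D=\frac{p^2}{r}+\frac{(1-p)^2}{H-r},$$

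$$\sigma_1=\frac{\delta p}{rD},\qquad \sigma_2=\frac{\delta(1-p)}{(H-r)D},\qquad \sigma_0=\min\{\sigma_1,\sigma_2\}.$$

Then $p\sigma_1+(1-p)\sigma_2=\delta$, so $\sigma_0\le\delta$ and $\sigma_1,\sigma_2\le1$. The capacities are as follows.

| Arcs | Capacity |
|---|---|
| supply and check | $c_a+\eta$ |
| exit | $c_a+\delta$ |
| thin | $\eta$ |
| wide | $(d+1)^2/\sigma_0$ |

**Proposition 4.** *Let $\lambda=1$. In the Yes case, $\phi^*(\mu)\le(ND+3)/\delta$. In the No case, $\phi^*(\mu)\ge(1-\beta)^5pN/(r\delta)$.*

Appendix E contains the proof.

*Proof of Theorem 2.* The construction takes polynomial time. Put $\Theta=(ND+3)/\delta$. The Cauchy–Schwarz inequality gives $D\ge1/H$, so $\Theta\le(1+3H\beta)ND/\delta$. The ratio of the two bounds in Proposition 4 is thus at least

$$\frac{(1-\beta)^5}{1+3H\beta}\cdot\frac{p}{rD}.$$

At $p=\kappa$ we have

$$rD=\kappa^2+\frac{\kappa^2(1-\kappa)^2}{1-\kappa^2}=\frac{2\kappa^2}{1+\kappa},$$

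so $p/(rD)=\rho$. For a rational $p$ close enough to $\kappa$ and a small enough $\beta$, the ratio exceeds $\alpha$. Proposition 3 completes the proof. ∎

## 5. CONCLUSION

The continuous relaxation of *k*-DCRP is not convex, but its root value can be computed to any accuracy in polynomial time. With arbitrary branching restrictions, the approximation threshold is $\frac12(1+\sqrt{H/r})$ unless P = NP, and one explicit convex potential attains it. The effect of this potential on the size of the branching tree remains to be tested numerically.

## APPENDIX A. PROOF OF PROPOSITION 1

Each summand of $M(x)$ is positive semidefinite. Its $h$-th row sum is

$$\frac{\lambda x_a^h}{u_a^2}\Big(1+\frac{x_a}{u_a-x_a}\Big)=\frac{\lambda x_a^h}{u_a(u_a-x_a)},$$

which proves part 1.

The matrix $M(x)$ is symmetric with nonnegative entries. Applying $z_hz_j\le(z_h^2+z_j^2)/2$ to each entry gives part 2.

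Finally,

$$z^TM(x)z=\sum_{a\in A}\frac{\lambda}{u_a^2}\left(\sum_h z_h^2x_a^h+\frac{(z^T\mathbf x_a)^2}{u_a-x_a}\right).\tag{4}$$

The function $(v,w)\mapsto v^2/w$ is convex for $w>0$, and here both arguments are affine in $x$. This proves part 3. ∎

## APPENDIX B. PROOF OF PROPOSITION 2

Each $\omega^h$ is convex by Proposition 1, and $f_\mu$ is convex and nondecreasing. Hence $\psi$ is convex.

Fix $x\in S$. Write $M=M(x)$ and $b_h=\theta^h(\bar x)$. Let $\bar b$ be the mean of the $\theta^h(x)$, which is also the mean of the $b_h$. For an index $h$ with group $\Gamma$, let $z^\pm=\mathbf 1_\Gamma\pm\kappa\mathbf 1$.

*Upper bound.* Part 2 of Proposition 1 gives

$$(z^+)^TMz^+\le(1+2\kappa)|\Gamma|\,b_h+\kappa^2H\,\bar b.$$

Since $\kappa^2H=r\le|\Gamma|$, it follows that

$$\omega^h(x)\le\frac{(1+2\kappa)\,b_h+\bar b}{2+2\kappa}.$$

Both $b$ and $\bar b\mathbf 1$ are averages of coordinate permutations of $(\theta^h(x))_h$. The vector of right-hand sides is therefore a convex combination of such permutations. As $f_\mu$ is nondecreasing, convex and symmetric, $\psi(x,\mu)\le\phi(x,\mu)$.

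*Lower bound.* By part 1 of Proposition 1,

$$(z^+)^TMz^+\ \ge\ (z^+)^TMz^+-(z^-)^TMz^-=4\kappa\,\mathbf 1_\Gamma^TM\mathbf 1=4\kappa|\Gamma|\,b_h.$$

Thus $b_h\le\rho\,\omega^h(x)$.

Since $\rho\ge1$, we have $\sum_h v_h^\rho\le(\sum_h v_h)^\rho$ for positive numbers $v_h$. Hence $f_\mu(\rho\omega)\le\rho f_\mu(\omega)$ for $\mu>0$, and this is clear for $\mu=0$. We conclude that $\phi(\bar x,\mu)=f_\mu(b)\le\rho\,\psi(x,\mu)$. ∎

## APPENDIX C. PROOF OF THEOREM 1

We use the following standard consequence of the ellipsoid method [11, Section 4.3], applied in the affine hull of the polytope. Let $f$ be convex and $K$-Lipschitz on a nonempty polytope given by rational inequalities. Suppose $f$ can be evaluated at its rational points in time polynomial in the input size and the number of bits of accuracy. Then a rational point of the polytope minimizing $f$ within $\gamma$ can be found in time polynomial in the input size, $\log K$ and $\log(1/\gamma)$.

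Step 1 detects emptiness correctly. Otherwise it gives a point $x^0$ with all slacks at least $\sigma>0$. Each arc contributes at most $\lambda/\sigma$ to $\theta^h(x^0)$, so $\psi(x^0,\mu)\le\phi(x^0,\mu)\le\Lambda$.

For any $x\in X(F)$, inequality (3) and $\rho\le H$ give

$$\sum_{a\in A}\frac{\lambda x_a}{u_a(u_a-x_a)}=\sum_h\theta^h(\bar x)\le H\phi(\bar x,\mu)\le H^2\psi(x,\mu).\tag{5}$$

Since $\sum_a x_a\ge d$, the left-hand side is at least $\lambda d/U^2$. Hence $\psi\ge\ell$ on $X(F)$.

If $\psi(x,\mu)\le\Lambda$, then (5) and $u_a\ge\sigma$ imply

$$\frac1{u_a-x_a}=\frac1{u_a}+\frac{x_a}{u_a(u_a-x_a)}\le\frac1\sigma+\frac{H^2\Lambda}{\lambda}=\frac1{\sigma'}.$$

So $Q$ contains every feasible point at least as good as $x^0$, and $\psi$ has the same infimum over $Q$ as over $X(F)$.

Differentiating (4) gives

$$\frac{\partial}{\partial x_a^j}\,z^TM(x)z=\frac{\lambda}{u_a^2}\Big(z_j+\frac{z^T\mathbf x_a}{u_a-x_a}\Big)^2.$$

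For $z\in[0,2]^H$, this is at most $4\lambda/\sigma'^2$ on $Q$. Since $f_\mu$ is 1-Lipschitz in the maximum norm, $\psi$ has a Lipschitz constant of polynomial encoding length on $Q$.

The function $\psi$ can also be evaluated to any accuracy in polynomial time. For $\mu>0$, one subtracts the largest $\omega^h$ before taking exponentials. The numbers $\sigma$, $\sigma'$ and $\ell$ have polynomial encoding length, so all four steps run in the stated time.

Finally, Steps 3 and 4 and inequality (3) give

$$L\le\inf_{X(F)}\psi\le\phi^*(\mu),\qquad L\ge\psi(x,\mu)-\epsilon\ell\ge(1-\epsilon)\psi(x,\mu)\ge\frac{1-\epsilon}{\rho}\,\phi(\bar x,\mu).\qquad∎$$

## APPENDIX D. PROOF OF PROPOSITION 3

We use the hardness of Label Cover, which follows from the PCP theorem [1] and parallel repetition [14]. For every $\tau>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following problem is NP-hard.

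The input is a bipartite graph $(W\cup W',E)$ with maps $\pi_e:\Sigma\to\Sigma'$. A labeling of $W$ by $\Sigma$ and of $W'$ by $\Sigma'$ satisfies $e=(v,v')$ if $\pi_e$ maps the label of $v$ to that of $v'$. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most a fraction $\tau$ of them.

*Construction.* Fix an integer $q\ge1/\beta$ with $pq$ integral. Create a block $\{v\}\times\Sigma$ for each $v\in W$, and a block $\{v'\}\times\Sigma'$ for each $v'\in W'$. For each edge $e$ and each map $g:\Sigma'\to\{1,\dots,q\}$, create a block $\{(e,g,0),(e,g,1)\}$. Let $T$ consist of the elements $(e,g,1)$. Then $N=|E|\,q^{|\Sigma'|}\ge1/\beta$, and $pN$ is integral.

To *link* a block $B$ to a block $B'$ by a map $\pi:B\to B'$, add to $\mathcal C$ the sets

$$\{j\}\cup\{i\in B:\pi(i)\ne j\},\qquad j\in B',$$

omitting singletons. Every $\xi\in K_\tau$ then satisfies

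$$\xi_j\le\xi(\pi^{-1}(j))+\tau\qquad\forall j\in B'.\tag{6}$$

For an omitted singleton, (6) is trivial. A 0–1 vector that selects $i$ in $B$ and $\pi(i)$ in $B'$ has sum exactly 1 on each of the added sets.

For each $e=(v,v')$, link the block of $v$ to that of $v'$ by $\pi_e$. For each $g$, also link the block of $v'$ to that of $(e,g)$, sending a label $j$ to 1 if $g(j)\le pq$ and to 0 otherwise. The alphabets and $q$ are constants, so the system has polynomial size.

*Yes case.* A labeling that satisfies all edges, together with its images in the blocks $(e,g)$, gives a 0–1 vector in $K_0$. Each label is sent to 1 by exactly a fraction $p$ of the maps $g$. Hence $\xi(T)=pN$.

*No case.* Let $\xi\in K_\tau$. Label the vertices independently, using $\xi$ as the distribution on each block. By (6), an edge $e=(v,v')$ is satisfied with probability at least $\sum_j\xi_{v',j}^2-\tau$. The mean of $\sum_j\xi_{v',j}^2$ over the edges is therefore at most $2\tau$.

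Choose $(e,g)$ uniformly at random, with $e=(v,v')$, and let

$$Z=\sum_{j:\,g(j)\le pq}\xi_{v',j}.$$

Given $e$, the values $g(j)$ are independent, so $Z$ has mean $p$ and variance $p(1-p)\sum_j\xi_{v',j}^2$. Hence $\mathbb E|Z-p|\le\sqrt{\tau/2}$.

Applying (6) to both elements of the block $(e,g)$ gives $|\xi_{e,g,1}-Z|\le\tau$. Thus

$$\frac1N\sum_{i\in T}|\xi_i-p|\le\sqrt{\tau/2}+\tau\le2\sqrt\tau=\beta p.$$

The claim follows from $\sqrt{\xi_i}\ge\sqrt p-|\xi_i-p|/\sqrt p$. ∎

## APPENDIX E. PROOF OF PROPOSITION 4

**Yes case.** Let $\xi$ be the 0–1 vector. Send the following amounts of flow:

- $\xi_i$ on the red route of each $i\notin T$;
- $\xi_i(1+\delta-\sigma_1)$ on the red route of each $i\in T$;
- $(1-\xi_i)(1+\delta-\sigma_2)$ on the blue route $(a_0,a_i)$, for each $i\in T$;
- for each $C\in\mathcal C$, one unit on $(a_C,a_{C,i},a_\infty)$ for exactly $|C|-1$ elements $i\in C$ with $\xi_i=0$. Such elements exist because $\xi(C)\le1$.

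Divide the flow of each color equally among the indices of that color. This defines $x^h$ and $d_h>0$.

The arcs $a_i$ carry a total of $N(1+\delta-p\sigma_1-(1-p)\sigma_2)=N$, and $a_\infty$ carries $d-N$. So the demand is met.

Of the arcs $a_i$, exactly $pN$ carry only red flow and have slack $\sigma_1$. The others carry only blue flow and have slack $\sigma_2$. The arc $a_\infty$ has slack $\delta$. A supply or check arc carries at most $c_a+N\delta\le c_a+\eta/2$. Thin arcs are empty, and wide arcs have slack at least 1. Hence $x\in S$.

To construct $y$, let $\chi$ be the incidence vector of $p_0$, let $\nu=\sigma_0/(d+1)$, and put

$$y^h=(1-\nu)\chi+\nu\,x^h/d_h.$$

This is a unit flow in an acyclic graph, and it avoids $F_h$. So constraints (b) and (d) hold.

A narrow arc has slack at least $\sigma_0$ and capacity at most $d+1$, so $x_a^h\le(1-\nu)u_a\le u_ay_a^h$. On a wide arc, $u_ay_a^h\ge(d+1)x_a^h/d_h\ge x_a^h$. So (c) holds, and $x\in X(F)$.

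The arcs $a_i$ contribute at most $pN/(r\sigma_1)=ND/\delta$ to the delay of a red index. They contribute at most $(1-p)N/((H-r)\sigma_2)=ND/\delta$ to that of a blue index. The arc $a_\infty$ contributes at most $1/\delta$. All other arcs together contribute at most $2m/\eta\le1/\delta$. Since $\mu\ln H\le1/\delta$, we obtain $\phi(x,\mu)\le(ND+3)/\delta$.

**No case.** There is nothing to prove if $X(F)$ is empty, so let $x\in X(F)$. Decompose each $x^h$ into $(s,t)$-paths. Discard the paths that use a thin arc; their total value is at most $n_0\eta$.

Each check arc lies on exactly one route of each color. Every remaining path therefore follows a route with the color of its index.

Each route contains exactly one supply arc. The capacities of the other supply arcs force a given supply arc $a$ to carry at least

$$c_a-2n_0\eta=c_a-\tau/4$$

of the remaining flow.

Let $w_i$ be the remaining flow on the red route of $i$. Then $w(B)\ge1-\tau/4$ for every block $B$. For $C\in\mathcal C$, summing the capacity constraints of its check arcs gives

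$$w(C)+|C|-1-\tau/4\le|C|(1+\eta).$$

As $|C|\le n_0$, this yields $w(C)\le1+\tau/2$.

Define $\xi_i=w_i/w(B)$ for $i\in B$. Then

$$\xi(C)\le\frac{1+\tau/2}{1-\tau/4}\le1+\tau.$$

Hence $\xi\in K_\tau$, and $w_i\ge(1-\beta)\xi_i$ for all $i$.

Every $(s,t)$-path contains an exit arc, and the exit capacities sum to $d+(N+1)\delta$. The slacks of the exit arcs in $x$ therefore sum to at most $(N+1)\delta$. By the Cauchy–Schwarz inequality and the No condition,

$$\sum_{h\le r}\theta^h(x)\ \ge\ \sum_{i\in T}\frac{w_i}{(1+\delta)(u_{a_i}-x_{a_i})}\ \ge\ \frac{\big(\sum_{i\in T}\sqrt{w_i}\big)^2}{(1+\delta)(N+1)\delta}\ \ge\ \frac{(1-\beta)^3pN^2}{(1+\delta)(N+1)\delta}.$$

Since $\delta\le\beta$ and $N\ge1/\beta$, the last expression is at least $(1-\beta)^5pN/\delta$. Some red index has at least a fraction $1/r$ of this sum, and $\phi(x,\mu)\ge\max_h\theta^h(x)$. ∎
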